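# Two-way switching of a random neural network by external noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one bistable network of rate neurons can be switched both on and off by varying only the intensity of its external noise. The network has $N$ units with a point-symmetric sigmoid gain, equal initial rates, and directed Erdős–Rényi connectivity of mean degree $n\gg\log N$. The noise intensity follows a schedule fixed in advance. In the thermodynamic limit, switching is possible in at most one direction. We prove that the skewness of the degree distribution lifts this restriction. For $n\ll N^{1/3}$, and for a bias current in an explicit graph-dependent window of width of order $n^{-2}$, two trains of noise pulses set and reset the network with probability tending to one. Conversely, for any current, schedules of duration $T\ll\min(n^4/N,n)$ succeed in one of the two directions with probability at most $1/2+o(1)$. Two-way switching in logarithmic time therefore has its threshold at $n\asymp(N\log N)^{1/4}$. Between this threshold and $N^{1/3}$, the required time is of order $n^4/N$.

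## I. Introduction

The coexistence of a low and a high level of activity is a basic property of recurrent excitatory networks [1] and a standard model of working memory [2]. A useful memory must be both writable and erasable. This is usually arranged by transient currents of opposite signs, but the fluctuations of the input offer another means of control. Noise smooths the effective gain of the neurons and thereby moves the bifurcations of the mean-field dynamics [3,4]. In low-dimensional systems, noise pulses can operate a genetic switch [5], and the noise intensity can set the occupation probabilities of two states of an excitable unit [6].

Klinshov and Franović [7] studied such control for a random network of rate neurons with coupling strength $\alpha$ and bias current $I$. A pulse of external noise can switch their network from low to high activity when $I>(1-\alpha)/2$, and from high to low activity when $I<(1-\alpha)/2$. These two scenarios require different currents. Our question is whether, at a fixed current, the noise can erase what it has written.

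The answer depends on a correction to the mean-field dynamics of order $n^{-2}$, where $n$ is the mean degree. The second-order mesoscopic theories of random networks [7,8] describe the inputs through their mean and variance, whereas this correction comes from their third moment. The laws of large numbers and central limit theorems for diffusions on Erdős–Rényi graphs [9,10] do not identify it either. Spontaneous transitions have been studied for rate networks [11] and, rigorously, for spin systems on dense random graphs [12], but without a control that selects the final state.

In the present paper we derive an equation for the mean input, with error bounds uniform in time and in the noise schedule. We use it to bound the success probability of every schedule and to construct schedules that switch in both directions. Several tools are borrowed. Weighting the units by a dominant eigenvector is the basis of spectral dimension reduction [13]. Accumulating a weak bias near a pitchfork bifurcation is the selection mechanism of Kondepudi and Nelson [14]. Our concavity argument is related to the GHS inequality [15] and to the preservation of convexity by diffusions [16].

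Section II introduces the network and derives the reduced equation. Section III treats the thermodynamic limit. Section IV contains the two main theorems, and Sec. V discusses their scope.

## II. Derivation of the reduced model

In [7] the external noise enters through the term $\mathcal H(x+\sqrt{2B}\zeta)$, which is simulated as a Gaussian process with the same mean and variance. We take this prescription as the definition of the model. With unit relaxation rate, the rates obey the Itô equations

$$dr_i=\big[-r_i+\tfrac12+f(z_i)\big]dt+\sqrt{2g(z_i)}\,dw_i,\qquad z=I-\tfrac12+\alpha Wr. \tag{1}$$

Here $w_i$ are independent Brownian motions, $W_{ij}=a_{ij}/n$ and $n=pN$. The entries $a_{ij}$, $1\le i,j\le N$, are independent and equal 1 with probability $p$ and 0 otherwise. We write $f=f_{B(t)}$ and $g=g_{B(t)}$, where, for a standard normal $\zeta$,

$$f_B(z)=\mathbb E\,\mathcal H(\tfrac12+z+\sqrt{2B}\zeta)-\tfrac12,\qquad g_B(z)=D+\tfrac12\operatorname{Var}\mathcal H(\tfrac12+z+\sqrt{2B}\zeta).$$

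The internal noise intensity $D>0$ is fixed. A *protocol* is a piecewise constant function $B(t)\ge B_*$, with $B_*>0$ fixed, chosen without observing the activity. Initially $r_i(0)=R_0\in[0,1]$ for all $i$. We always assume $n\gg\log N$, where $\gg$ means that the ratio tends to infinity.

The gain $\mathcal H$ is Lipschitz and nondecreasing from 0 to 1. It satisfies $\mathcal H(1-x)=1-\mathcal H(x)$ and is concave for $x\ge\frac12$. This includes the gain $3x^2-2x^3$ on $[0,1]$ used in [7], as well as logistic and error-function gains.

It follows that $f_B$ is odd and $g_B$ is even, with all derivatives bounded uniformly in $B\ge B_*$. Moreover, $f_B$ is concave for $z\ge0$. Indeed, if $\gamma_B$ is the normal density of variance $2B$, then $f_B''(z)$ is the integral over $z'>0$ of $\gamma_B(z-z')-\gamma_B(z+z')\ge0$ against the measure $\mathcal H''(\frac12+z')\le0$. Put

$$s_B=f_B'(0),\qquad k_B=-f_B'''(0)=-\frac{ds_B}{dB}.$$

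Since $-\gamma_B''\le\gamma_B/2B$, we have

$$s_B>0,\qquad \lim_{B\to\infty}s_B=0,\qquad 0\le k_B\le \frac{s_B}{2B}. \tag{2}$$

We fix a baseline noise $B_0\ge B_*$ with $\alpha s_{B_0}>1$, which is the condition for bistability. The function $F(y)=\alpha f_{B_0}(y)-y$ then has three zeros, $0$ and $\pm y_*$.

Products of vectors are taken entrywise, and scalars are identified with constant vectors. Table I lists the remaining notation.

*Table I. Notation.*

| Symbol | Meaning |
|---|---|
| $\varepsilon=n^{-1/2}$ | Small parameter; note $N^{-1/2}=\sqrt p\,\varepsilon$ |
| $\langle x\rangle=N^{-1}\sum_i x_i$ | Population average |
| $\Vert x\Vert_m=\langle\lvert x\rvert^m\rangle^{1/m}$ | Norm of a vector |
| $[x]_m=(\mathbb E\Vert x\Vert_m^m)^{1/m}$ | Norm of a random vector or scalar |
| $V_{ij}=(a_{ij}-p)/n$ | Fluctuating part of $W$ |
| $u=V1,\ v=V^{T}1$ | Relative deviations of in- and out-degrees |
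| $\omega_i=\sum_jV_{ij}^2$ | Equal to $\{1-p+(1-2p)u_i\}/n$ |

We call a graph *typical* with constant $K$ if all row and column sums of $W$ lie in $[\frac12,2]$ and

$$\|V\|_{2\to2}+\|u\|_{16}+\|v\|_2\le K\varepsilon,\qquad |\langle u^j\rangle-\mathbb Eu_1^j|\le K\varepsilon^jN^{-1/2}\quad(j=1,2,3). \tag{3}$$

For every $\delta>0$ there is a $K$ such that, for large $N$, the graph is typical with probability at least $1-\delta$. The condition on the sums follows from Chernoff's bound. For the operator norm we use Theorem 5.2 of [17]: if an undirected graph on $M$ vertices has independent edges with probabilities at most $d/M$, and $d\ge\log M$, then its centered adjacency matrix has norm $O(\sqrt d)$ with probability tending to one. We apply this to the bipartite graph defined by $(a_{ij})$. Finally, Rosenthal's inequality gives, for a fixed vector $x$ and $m\ge2$,

$$\mathbb E|(Vx)_i|^m\le C_m\varepsilon^m\|x\|_m^m. \tag{4}$$

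The other conditions follow from (4) by the inequalities of Markov and Chebyshev, since the $u_i$ are independent.

On a typical graph $\omega_i\le2\varepsilon^2$. Riesz–Thorin interpolation gives $\|V\|_{m\to m}\le Cn^{-1/m}$ for $m\ge2$, and the binomial moments give

$$\langle u^3\rangle,\ \langle u\omega\rangle=(1-p)(1-2p)\,n^{-2}+O(\sqrt p\,\varepsilon^4). \tag{5}$$

Let $\Lambda\in[\frac12,2]$ be the Perron eigenvalue of $W$. Choose $\ell\ge0$ with $W^T\ell=\Lambda\ell$ and $\langle\ell\rangle=1$. Averaging the identity $\Lambda\ell=1+v+V^T(\ell-1)$ gives $\Lambda=1+\langle u\ell\rangle$. Subtracting the average shows that $\Lambda(\ell-1)$ is the centered version of $v+V^T(\ell-1)$. Hence

$$\|\ell-1\|_2=O(\varepsilon),\qquad \Lambda=1+O(\varepsilon^2),\qquad \|\ell-1-v\|_2=O(\varepsilon^2). \tag{6}$$

Our collective variable and bias are

$$y=\langle\ell z\rangle=I-\tfrac12+\alpha\Lambda\langle\ell r\rangle,\qquad \beta=I-\frac{1-\alpha\Lambda}{2}.$$

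Thus $y+\frac12$ is a weighted version of the mean input $X$ of [7].

**Lemma 1.** *On a typical graph, for large $N$,*

$$dy=\big[\beta-y+\alpha f(y)+\theta_t\,y+e_t\big]dt+\sqrt{2\sigma_t/N}\,d\bar w, \tag{7}$$

*where $\bar w$ is a Brownian motion, $C^{-1}\le\sigma_t\le C$, and*

$$[\theta_t]_2+[\sigma_t-\alpha^2g(y_t)]_2\le Cn^{-1},\qquad [e_t]_2\le Cn^{-2}. \tag{8}$$

*Expectations are over the noise. The constant depends on $K$ and the fixed parameters, but not on $N$, $t$, $I$, $R_0$ or the protocol.*

*Proof.* Define scalars $R,S$ and a vector $\eta$ by

$$\dot R=-R+\tfrac12+f(y),\qquad \dot S=-2S+2g(y),\qquad d\eta=-\eta\,dt+\sqrt{2g(y)}\,dw,$$

with initial values $R_0$, $0$ and $0$. Both $R$ and $S$ are bounded. The remainder $\rho=r-R-\eta$ satisfies

$$\rho_t=\int_0^te^{-(t-t')}\Big\{\big(f(z)-f(y)\big)dt'+\big(\sqrt{2g(z)}-\sqrt{2g(y)}\big)dw\Big\}. \tag{9}$$

The input deviation $\xi=z-y$ obeys $\langle\ell\xi\rangle=0$ and can be written as

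$$\xi=\alpha(\psi+\Delta),\qquad \psi=Ru+V\eta,\qquad \Delta=V\rho-\mu,\qquad \mu=\langle\ell(\psi+V\rho)\rangle .$$

Let $2\le m\le16$. The Burkholder–Davis–Gundy inequality and $\omega_i\le2\varepsilon^2$ give $[V\eta]_m+[\psi]_m\le C\varepsilon$. Applied to (9), together with Jensen's inequality, it gives $[\rho_t]_m\le C\sup_{t'\le t}[\xi_{t'}]_m$. Also $[\xi]_m\le C[\psi]_m+Cn^{-1/m}[\rho]_m$. These quantities are finite, and the last term can be absorbed for large $n$. Therefore

$$[\psi]_m+[\rho]_m+[\xi]_m\le C\varepsilon . \tag{10}$$

Next, $\langle\psi\rangle=R\langle u\rangle+\langle v\eta\rangle$ has norm $O(\varepsilon N^{-1/2})$. With (6) this yields, in $[\,\cdot\,]_m$,

$$\mu=\langle v\psi\rangle+\langle v\rho\rangle+O(\varepsilon^3+\sqrt p\,\varepsilon^2). \tag{11}$$

Consequently the scalars $\mu$ and $\|\Delta\|_2$ are $O(\varepsilon^2)$ in $[\,\cdot\,]_m$, and $[\Delta]_m=o(\varepsilon)$.

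We turn to the third moment of the inputs. Write $\langle\ell\xi^3\rangle=\alpha^3(\langle\psi^3\rangle+\mathcal R)$, where

$$\mathcal R=\langle(\ell-1)(\psi+\Delta)^3\rangle+\langle\Delta(3\psi^2+3\psi\Delta+\Delta^2)\rangle . \tag{12}$$

Hölder's inequality gives $|\mathcal R|\le C\varepsilon\|\xi\|_6^3+C\|\Delta\|_2(\|\psi\|_4^2+\|\xi\|_4^2)$. Hence $[\mathcal R]_2\le C\varepsilon^4$.

To evaluate $\langle\psi^3\rangle$, introduce the Hermite polynomials

$$\phi_0=1,\qquad \phi_1=V\eta,\qquad \phi_2=\phi_1^2-S\omega,\qquad \phi_3=\phi_1^3-3S\omega\phi_1 .$$

Itô's formula gives $d\phi_j=-j\phi_j\,dt+j\phi_{j-1}\sqrt{2g(y)}\,V dw$. For any vector $x$ determined by the graph and $j=1,2,3$, it follows that

$$\mathbb E\langle x\phi_j\rangle^2\le\frac CN\sup_t\mathbb E\|V^T(x\phi_{j-1})\|_2^2\le\frac{C\varepsilon^{2j}}N\|x\|_4^2 .$$

We apply this with $x=u^2,\omega,u,1$ to the identity

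$$\psi^3=R^3u^3+3RS\,u\omega+3(R^2u^2+S\omega)\phi_1+3Ru\,\phi_2+\phi_3 .$$

By (5), the result in $[\,\cdot\,]_2$ is

$$\langle\psi^3\rangle=(1-p)(1-2p)(R^3+3RS)\,n^{-2}+O(\sqrt p\,\varepsilon^4). \tag{13}$$

Finally, by (1), $y$ has drift $\beta-y+\alpha\Lambda\langle\ell f(y+\xi)\rangle$ and $\sigma=\alpha^2\Lambda^2\langle\ell^2g(z)\rangle$. Expand $f$ to fourth order around $y$. The linear term vanishes. The functions $f$, $f''$ and $f''''$ are odd and Lipschitz, so they are $O(|y|)$. The even-order corrections and $\alpha(\Lambda-1)f(y)$ therefore combine into $\theta y$ with $[\theta]_2\le C\varepsilon^2$. What remains is

$$e=\frac{\alpha^4\Lambda}{6}f'''(y)\big(\langle\psi^3\rangle+\mathcal R\big)+O(\|\xi\|_{10}^5), \tag{14}$$

and so $[e]_2\le C\varepsilon^4$. For $\sigma$ we use $\ell^2=\ell+(\ell-1)+(\ell-1)^2$, which gives

$$\langle\ell^2g(z)\rangle=g(y)+O\big(\langle\ell\xi^2\rangle+\varepsilon\|\xi\|_2+\varepsilon^2\big).$$

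The two-sided bound on $\sigma$ follows from $D\le g\le C$ and $1\le\langle\ell^2\rangle\le C$. ∎

The correction of order $1/n$ in (7) vanishes at $y=0$. The leading force at that point is $e_t$, which we now compute. We need a decorrelation property of directed graphs.

**Lemma 2.** *Let $P_i$ and $Q_i$ be obtained by applying two fixed functions to row $i$ of the adjacency matrix, with $\mathbb EP_i^4\le1$ and $\mathbb EQ_i^4\le1$. If $\mathbb EQ_i=0$ or $P\equiv1$, then $\mathbb E|\langle P\,(VQ)\rangle|\le C\varepsilon N^{-1/2}$.*

*Proof.* If $P\equiv1$, the mean of $Q$ contributes $\langle u\rangle\mathbb EQ_1$, which obeys the bound. So assume $\mathbb EQ_i=0$, and consider $N^{-1}\sum_{i,j}P_iV_{ij}Q_j$. The diagonal terms obey the bound because $\mathbb EV_{ij}^2\le\varepsilon^2/N$.

Off the diagonal, write $P_iV_{ij}=m_j+Y_{ij}$ with $m_j=\mathbb E(P_iV_{ij})$. The entries of a row of $V$ are orthogonal random variables, so Bessel's inequality gives $\sum_jm_j^2\le\varepsilon^2/N$. This bounds the second moment of $\sum_jm_jQ_j$.

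The product $Y_{ij}Q_j$ is centered in each of the independent rows $i$ and $j$. Two such products are therefore orthogonal unless they involve the same two rows. The second moment of $N^{-1}\sum_{i\ne j}Y_{ij}Q_j$ is thus at most $2N^{-1}\mathbb E(P_1^2\omega_1)\le C\varepsilon^2/N$. ∎

In the next lemma, expectations are over both the noise and the graph, restricted to typical graphs. The protocol is independent of the graph, but the current may depend on it.

**Lemma 3.** *Let $p\to0$ and $L_N\to\infty$. Suppose that $\mathbb E\min(1,|y_t|)\to0$ uniformly on a time interval $J_N$. Then, uniformly over $t\in J_N$ at distance at least $L_N$ from its left end,*

$$e_t=-\frac{\alpha^4}{48n^2}\,k_{B(t)}\big(1+12S^0_t\big)+o(n^{-2})\quad\text{in }L^1, \tag{15}$$

*where $\dot S^0=-2S^0+2g_{B(t)}(0)$ and $S^0_0=0$.*

*Proof.* Define $\eta^0$ like $\eta$, with $g(0)$ in place of $g(y)$, and put

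$$\psi^0=V(\tfrac12+\eta^0),\qquad \rho^0_t=\alpha\int_0^te^{-(t-t')}s_{B(t')}\psi^0_{t'}\,dt'.$$

All memory kernels decay exponentially. Hence, at distance at least $L_N/2$ from the left end, $R=\frac12+o(1)$, $S=S^0+o(1)$ and $\psi=\psi^0+o(\varepsilon)$ in $[\,\cdot\,]_m$. Since $g'(0)=0$, both

$$f(z)-f(y)-s_{B(t)}\xi\qquad\text{and}\qquad\sqrt{2g(z)}-\sqrt{2g(y)}$$

are bounded by $C|\xi|\big(\min(1,|y|)+|\xi|\big)$. Equation (9) then gives $[\rho-\rho^0]_2=o(\varepsilon)$ at distance at least $L_N$.

Substituting these estimates and (6) into (11) and (12), we obtain in $L^1$

$$\mu=\langle V\psi^0\rangle+\langle V\rho^0\rangle+o(\varepsilon^2),$$

$$\mathcal R=\big\langle V\big((\psi^0)^3\big)\big\rangle+3\big\langle(\psi^0)^2\,(V\rho^0)\big\rangle-3\mu\big\langle(\psi^0)^2\big\rangle+o(\varepsilon^4).$$

Here we used $\langle vx\rangle=\langle Vx\rangle$.

Both $\psi^0$ and $\rho^0$ have the form $Vx$, where $x$ is independent of the graph and has bounded moments. Conditionally on the Brownian motions, their entries are centered functions of single rows, controlled by (4). Lemma 2 therefore applies to all four averages containing $V$. The two in $\mu$ are $O(\varepsilon^2N^{-1/2})$, and the two in $\mathcal R$ are $O(\varepsilon^4N^{-1/2})$.

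Thus $\mu/\varepsilon^2\to0$ in $L^1$. It is bounded in $L^4$, so it also tends to zero in $L^2$. Hence $\mathcal R=o(\varepsilon^4)$ in $L^1$, and (13) and (14) give (15). ∎

## III. Switching in the thermodynamic limit

As $N\to\infty$ on a fixed time interval, (7) becomes

$$\dot y=\beta-y+\alpha f_{B(t)}(y),\qquad \beta=I-\frac{1-\alpha}2. \tag{16}$$

Fix $y_1>0$ with $\alpha f'_{B_0}(y_1)>1$. Whenever (16) is bistable at the baseline, its high state lies above $y_1$ and its low state lies below $-y_1$. We use these two thresholds to define successful switching.

At $y=0$ the velocity equals $\beta$ for every noise intensity. If $\beta\ge0$, no protocol takes the high state to the low one. If $\beta\le0$, no protocol does the reverse. The two scenarios of [7] thus exclude each other for arbitrary pulse trains.

This restriction is due to the symmetry of the gain. To see this, drop the symmetry and concavity assumptions for the rest of this section. Shift the input so that $f_{B_0}(0)=0$, and assume $\alpha f_{B_0}'(0)>1$. For small $\beta\ne0$, the baseline dynamics has an unstable state $y_u=O(\beta)$ whose sign is opposite to that of $\beta$.

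If the gain is not point-symmetric, then $f_{B_1}(0)\ne0$ for some $B_1>B_0$. Otherwise the even part of $\mathcal H(\frac12+z)-\frac12$ would vanish, by uniqueness of the Laplace transform in $z^2$. Suppose $f_{B_1}(0)>0$, the other case being analogous, and take $\beta<0$ small.

Since $f_B\to0$ locally uniformly as $B\to\infty$, a long strong pulse brings any bounded set of states arbitrarily close to $\beta$, and hence below $y_u$. When $\beta=0$, a further pulse of unit duration at level $B_1$ moves $0$ to a positive point. By continuity it ends above $y_u$ for small $|\beta|$. Two protocols therefore leave the network on opposite sides of the unstable state.

For a symmetric gain, the asymmetry needed for two-way switching must come from the connectivity.

## IV. Finite size effects

We return to symmetric gains. In time $T$ the force $e_t$ can displace $y$ by an amount of order $T/n^2$, while the fluctuations are of order $\sqrt{T/N}$. This suggests the time scale $n^4/N$. We first prove a bound valid for all protocols.

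**Theorem 1.** *Let $n\gg\log N$ and $\delta>0$. There is a constant $C$ such that, for large $N$, the graph has the following property with probability at least $1-\delta$. For every current with $\beta\ge0$, every $R_0\in[\frac12,1]$, every protocol and every $T$,*

$$\mathbb P(y_T\le-y_1)\le\frac12+C\left(\frac{\sqrt{NT}}{n^2}+\frac Tn\right). \tag{17}$$

*The same bound holds for $\mathbb P(y_T\ge y_1)$ when $\beta\le0$ and $R_0\in[0,\frac12]$.*

*Proof.* Work on a typical graph. The process $-y$ satisfies an equation of the form (7) with bias $-\beta$, so it suffices to prove (17). In this case $y_0\ge0$.

Choose a smooth, odd, nondecreasing function $\varphi$ that is concave on $[0,\infty)$ and equals 1 for $y\ge y_1$. Put $A=\alpha f-y$, $G=\alpha^2g$ and

$$\mathcal L=\partial_t+A\,\partial_y+N^{-1}G\,\partial_y^2 .$$

Let $U$ be the bounded solution of $\mathcal LU=0$ with $U(T,\cdot)=\varphi$. It is odd and smooth in $y$, its derivatives are bounded, and $|U|\le1$. We need derivative bounds that are independent of $T$ and of the protocol.

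The functions $U_j=N^{-j/2}\partial_y^jU$ satisfy

$$\mathcal LU_1=-A'U_1-N^{-1/2}G'U_2,$$

$$\mathcal LU_2=-N^{-1/2}A''U_1-(2A'+N^{-1}G'')U_2-2N^{-1/2}G'U_3 .$$

The first equation is linear and homogeneous in $U_1$, so the maximum principle gives $U_1\ge0$. On $y>0$, the second is a linear backward equation for $U_2$ with source $-N^{-1/2}A''U_1\ge0$. Also $U_2=0$ at $y=0$ and $U_2\le0$ at time $T$. Hence $U$ is concave on $y\ge0$, and $|y|\,\partial_yU\le1$ everywhere.

Next we use Bernstein's method. The identity $\mathcal L(U_j^2)=2U_j\mathcal LU_j+2GU_{j+1}^2$ and Young's inequality give

$$\mathcal L(U^2)=2GU_1^2,\qquad \mathcal L(U_1^2)\ge GU_2^2-CU_1^2,\qquad \mathcal L(U_2^2)\ge-C(U_1^2+U_2^2).$$

Since $G\ge\alpha^2D$, there are constants $C_1,C_2$ such that $\mathcal L(U_2^2+C_1U_1^2+C_2U^2)\ge0$. This combination is at most its supremum at time $T$. Hence $|U_2|\le C$.

By (7), the drift of $U(t,y_t)$ is

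$$\partial_yU\,(\beta+\theta y+e)+U_2(\sigma-G)\ \ge\ -\sqrt N\,U_1|e|-|\theta|-C|\sigma-G| .$$

Put $\chi=\sqrt{NT}/n^2$ and $J^2=\mathbb E\int_0^TU_1(t,y_t)^2dt$. We may assume $\chi\le1$ and $T\le n$. By (8) and the Cauchy–Schwarz inequality, the expected integral of the negative part of the drift is at most $C(\chi J+T/n)$.

Apply Itô's formula to $(1+U)^2$, which takes values in $[0,4]$. Its quadratic variation term gives

$$4\ge C^{-1}J^2-C(\chi J+T/n),$$

and so $J\le C$. Consequently

$$\mathbb E\varphi(y_T)\ge U(0,y_0)-C(\chi+T/n)\ge-C(\chi+T/n).$$

Since $\mathbb E\varphi(y_T)\le1-2\,\mathbb P(y_T\le-y_1)$, this proves (17). ∎

To switch in both directions, we hold the network at marginal stability on average, so that it integrates the force (15). A *critical mixture* is a probability measure $\nu$ on finitely many levels $B\ge B_0$ such that $\alpha\int s_B\,d\nu=1$. Such mixtures exist by (2). Define

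$$\Psi(\nu)=\frac{\alpha^4}{48}\left(\int k_B\,d\nu\right)\left(1+12\int g_B(0)\,d\nu\right), \tag{18}$$

and let $b_-$ and $b_+$ be the infimum and supremum of $\Psi$ over critical mixtures.

**Theorem 2.** *One has $b_-<b_+$. Let $\log N\ll n\ll N^{1/3}$ and $\max(1,n^4/N)\ll T\ll n$. Fix $b\in(b_-,b_+)$ and set*

$$I=\frac{1-\alpha\Lambda}{2}+\frac b{n^2}. \tag{19}$$

*There are two protocols of duration $T+O(\log N)$ at the end of which $y\to y_*$ and $y\to-y_*$, respectively, in probability over the graph and the noise. They are independent of the graph, use only levels $B\ge B_0$, and end at $B_0$. The conclusion holds for every $R_0$ and after any graph-independent protocol applied earlier.*

*Proof.* Suppose that $\int k_B\,d\nu$ had the same value for all critical mixtures. Mixing $B_0$ with one large level would then show that $k_B=c_1s_B+c_2$ for all large $B$. By (2), $c_1=c_2=0$. Then $s_B$ would be constant for large $B$, contradicting (2).

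Hence there is a segment of critical mixtures along which the first integral in (18) varies. On this segment $\Psi$ is the product of a nonconstant affine function and a positive affine function, so it is not constant. Thus $b_-<b_+$.

Choose a critical mixture with $\Psi(\nu)<b$ to switch on, or with $\Psi(\nu)>b$ to switch off. Let $B(t)$ have period $\tau$ and spend the fraction $\nu(\{B\})$ of each period at level $B$. Then

$$\Phi(t)=\exp\int_0^t(\alpha s_{B(t')}-1)\,dt'$$

is periodic. Let $S^\tau$ be the periodic solution of $\dot S=-2S+2g_{B(t)}(0)$. Let $\Psi_\tau$ be the average of $\frac{\alpha^4}{48}k_{B(t)}(1+12S^\tau_t)$ over a period, with weight proportional to $1/\Phi$.

As $\tau\to0$, we have $\Phi\to1$ and $S^\tau\to\int g_B(0)\,d\nu$ uniformly, so $\Psi_\tau\to\Psi(\nu)$. Fix $\tau$ such that $b-\Psi_\tau$ has the sign of $b-\Psi(\nu)$.

The protocol has three stages. It suffices to analyze them on typical graphs with an arbitrary fixed $K$. We write $O_P$ and $o_P$ for orders in probability, and restart the clock at each stage. Put

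$$h=T/n^2,\qquad \varsigma=n^{-2}+N^{-1/2}.$$

Our assumptions give $\varsigma+\sqrt{T/N}\ll h\ll1/n$. The total duration is $o(n)$, so (8) gives $\int|\theta|\,dt=o_P(1)$ over the whole protocol.

Let $dZ=-Z\,dt+\sqrt{2\sigma/N}\,d\bar w$, with $Z=0$ at the start of the protocol. Then $[Z]_2\le CN^{-1/2}$, and $\tilde y=y-Z$ satisfies

$$\dot{\tilde y}=-\tilde y+\alpha f(\tilde y)+\theta\tilde y+j_t,\qquad \mathbb E|j_t|\le C\varsigma, \tag{20}$$

where $j=\beta+e+\theta Z+\alpha\big(f(y)-f(\tilde y)\big)$.

*Erasure.* Apply a level with $\alpha s_B\le\frac12$ for time $2\log N$. Initially $y=O_P(1)$, because its drift differs from $-y$ by a bounded term and $\sigma$ is bounded. By (20),

$$\frac{d}{dt}|\tilde y|\le\big(-\tfrac12+|\theta|\big)|\tilde y|+|j| .$$

The stage therefore ends with $y=O_P(\varsigma)$.

*Integration.* Apply the periodic protocol for time $T$. By (7), $q=y/\Phi$ satisfies

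$$q_t=\Xi_t+\int_0^t\theta^*q\,dt',\qquad \Xi_t=q_0+\int_0^t\frac{\beta+e}{\Phi}\,dt'+\int_0^t\frac{\sqrt{2\sigma/N}}{\Phi}\,d\bar w,$$

where $|\theta^*|\le|\theta|+Cy^2$. Doob's inequality and (8) give $\sup_{t\le T}|\Xi_t|=O_P(h)$.

Until $|y|$ reaches $1/n$, we have $\int|\theta^*|\,dt=o_P(1)$. Up to that time, Grönwall's inequality gives $\sup|q-\Xi|=o_P(h)$. Since $h\ll1/n$, the level $1/n$ is not reached, with probability tending to one.

Lemma 3 now applies with $L_N=\sqrt T$, and $S^0$ approaches $S^\tau$ exponentially. The initial value, the stochastic integral and the first $\sqrt T$ time units all contribute $o_P(h)$ to $\Xi_T$. Hence

$$y_T=h\,\Phi(T)\big\{\kappa\,(b-\Psi_\tau)+o_P(1)\big\},$$

where $\kappa>0$ is the period average of $1/\Phi$. The displacement has order $h$ and the desired sign.

*Release.* By concavity, $F(y)\ge\lambda y$ on $[0,y_*/2]$ for some $\lambda>0$. Apply the baseline for time $2\lambda^{-1}\log N$. We treat a positive displacement, the negative case being symmetric. As long as $0<\tilde y\le y_*/2$, (20) gives

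$$\tilde y_t\ge e^{\lambda t-\int_0^t|\theta|}\left(\tilde y_0-\int_0^te^{-\lambda t'+\int_0^{t'}|\theta|}\,|j|\,dt'\right).$$

The last integral is $O_P(\varsigma)=o_P(h)$, uniformly in $t$. Since $h\gg1/N$, $\tilde y$ reaches $y_*/2$ within time $\lambda^{-1}\log N$, with probability tending to one.

Concavity also gives $F(y)(y-y_*)\le-c(y-y_*)^2$ for $y\ge y_*/4$, with $c>0$. The integrals of $|\theta|$ and $|j|$ over this stage are $o_P(1)$. By Grönwall's inequality, a time $t$ after reaching $y_*/2$ we have $|\tilde y-y_*|\le\frac12y_*e^{-ct}+o_P(1)$, uniformly in $t$. In particular, $\tilde y$ stays above $y_*/4$. The stage ends with $y=y_*+o_P(1)$. ∎

Call the network *rewritable in time $T$* if, with probability tending to one, the graph admits one current and two protocols of duration at most $T$ with the following property. The first takes $R_0=0$ to $y\ge y_1$ and the second takes $R_0=1$ to $y\le-y_1$, each with probability tending to one.

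By Markov's inequality, both protocols of Theorem 2 succeed on the same graph. Taking $T=\log N$ in that theorem for the first statement below, and using Theorem 1 for all negative statements, we obtain the following.

**Corollary.** *Under the assumptions of Sec. II:*

1. *The network is rewritable in time $O(\log N)$ if $\log N\ll n\ll(N\log N)^{1/4}$, and is not if $n\gg(N\log N)^{1/4}$.*
2. *If $(N\log N)^{1/4}\ll n\ll N^{1/3}$, it is rewritable in time $T$ when $T\gg n^4/N$, and is not when $T\ll n^4/N$.*
3. *If $p>0$ is fixed, it is not rewritable in any time $o(N)$.*

## V. Summary and discussion

For a symmetric sigmoid gain, the mean-field equation permits switching by noise in at most one direction. A sufficiently sparse directed Erdős–Rényi network can be switched both ways at one current. Its in-degree distribution is skewed to the right, which produces the downward force (15). The strength of this force depends on the noise. Two pulse trains with the same average gain can therefore produce different average forces, and a current placed between them gives opposite outcomes.

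The two sources of noise again play different roles, as they do in [7]. The external noise supplies the control. The internal noise is absent from (16), but it changes the position and width of the window through the term $g_B(0)$ in (18).

The results have several limits. The current must be tuned to accuracy $n^{-2}$ relative to a value set by the Perron eigenvalue, and we do not claim that the window (19) is maximal. For $n$ of order $N^{1/3}$ or larger, we prove only that a time $o(n)$ is insufficient. Undirected graphs, bounded degrees and protocols that respond to the observed activity are not covered.
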